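\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\epf}{\hfill$\square$\par\smallskip}
\begin{document}
\title{Resilient Control of Uncertain Nonlinear Interconnected Systems under Replay Anomalies of Any Bounded Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study interconnected chains of integrators with matched, globally Lipschitz couplings and linearly bounded uncertainty, whose measurements are intermittently replaced by recorded data. Earlier asymptotic stability conditions for this class require each such anomaly to be shorter than a plant-dependent constant. We remove that restriction. Let the anomalies last at most $T$ and be separated by network-wide resting times of at least $R>0$. With exact measurements and uncertainty vanishing at the origin, one time-varying decentralized controller, independent of $T$ and $R$, gives global stability and faster than exponential decay, for all finite $T$, all $R>0$ and all replay lags. Its gains and time resolution grow without bound. If $T$, $R$ and a bound on the lags are known, a periodic sampled-data controller gives exponential input-to-state stability under noise and disturbances. When noise, disturbances and unbounded lags are all present, deterministic controllers can keep state and input uniformly bounded over the class if and only if $T<R$. The controller attaining this threshold shares one scalar per sample among the subsystems and tolerates arbitrarily forged data.
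\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{eplay} is among the simplest attacks on a cyber-physical system. The attacker records sensor data and later substitutes them for the current ones. No plant model is needed, and in an interconnected system the resulting control error spreads through the couplings. It is therefore important to know how long such network anomalies may last before stabilization becomes impossible.

\subsection{The state of the art}
For denial-of-service (DoS) attacks, stability conditions on attack frequency and duration are given in \cite{dt}. In \cite{ft}, a predictor stabilizes linear plants for every duty cycle below one, provided that sampling is fast enough. Under DoS, however, the controller knows which data are missing.

For replay attacks, receding-horizon control of linear systems is analyzed in \cite{zm}, and sufficient conditions for fuzzy systems under frequency and duration constraints are obtained in \cite{yu}. In \cite{huang}, adaptive control of a strict-feedback system is studied, with convergence stated for short attacks and boundedness for long resting times.

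The closest work is that of Wang, Li, Parisini and Zhao \cite{wang}, who extend this approach to uncertain interconnected systems. Their Theorem~1 asserts asymptotic stability if every duration satisfies
\begin{equation}\label{old}
t_{d,h}\le\frac{1}{w_1-w_2}\ln\frac{w_1w_3+w_1}{w_2w_3+w_1},
\end{equation}
where $w_1,w_2,w_3$ depend on the plant and the gain. This bound tends to zero as the Lipschitz constants or the number of subsystems grow. For longer anomalies, their Theorem~2 asserts boundedness under a resting time that is exponential in the duration.

Another line of research aims at detection. Adding a watermark to the input is due to Mo and Sinopoli \cite{mo}, and physical challenge-response authentication appears in \cite{pycra}. Watermarks are used to distinguish replay from sensor faults in \cite{zhang}, and to detect replay in nonlinear plants in \cite{chen}. For arbitrary falsification, resilience requires fewer than half of the sensors to be corrupted \cite{fawzi}, unless further protection such as intermittent cryptographic authentication is available \cite{jp}. We know of no result that stabilizes the plants of \cite{wang} under recurring replay with an arbitrary duty cycle, or that determines the exact limit for them.

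\subsection{Objectives and Contributions}
We keep the plant class of \cite{wang}, with its bounds imposed globally, and its anomaly model. Durations are at most $T$ and resting times are at least $R>0$. The contributions are as follows.
\begin{itemize}
\item Condition (\ref{old}) is replaced by $T<\infty$. Without noise or persistent disturbance, a single decentralized controller with growing gains and time resolution achieves decay of order $e^{-\varpi t^2}$ for all $T$, $R$ and lags (Theorem~\ref{t1}).
\item For known $T$ and $R$, fixed gains achieve any exponential rate and tolerate disturbances. For lags with a known bound, the controller is periodic and also tolerates noise (Theorem~\ref{t2}).
\item With noise, disturbances and unbounded lags, the exact condition for uniform bounds on state and input under deterministic control is $T<R$. Here the subsystems share one scalar per sample (Theorem~\ref{t3}).
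\end{itemize}
Both a change of controller and a condition on the resting times are needed. We show that the controller of \cite{wang} can fail to converge under (\ref{old}), and that no deterministic controller covers zero resting times.

Section~\ref{s2} formulates the problem and Section~\ref{s3} constructs the controller. Section~\ref{s4} proves the theorems, Section~\ref{s5} gives the counterexamples, and Section~\ref{s6} concludes.

\textbf{Notations}: $|\cdot|$ is the maximum norm. Dropping the subsystem index denotes the stacked vector. The letter $c$ denotes constants depending only on $n$ and $L$, defined below. The letter $C$ denotes constants that may also depend on the parameters $T,R,\sigma,\bar\tau$ of the statement at hand. Both may change from line to line.

\section{Assumptions and Problem Formulation}\label{s2}
\subsection{Model description}
For $i=1,\dots,M$, consider
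\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_{i,j}=x_{i,j+1},\qquad j=1,\dots,n_i-1,\\
\dot x_{i,n_i}=\alpha_i(x_i)+u_i+\eta_i(x_i,t)+\beta_i(\bar x_i),
\end{array}\right.
\end{equation}
where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R$, and $\bar x_i$ collects the states of the neighbors. Let $n=\max_in_i$. The function $\alpha_i$ is continuous, and $\eta_i$ is continuous in $x_i$ and measurable in $t$.

\begin{assumption}\label{a1}
There are $L_1,L_2,d\ge0$ such that, for all arguments,
\begin{gather*}
|\alpha_i(x_i)+\eta_i(x_i,t)|\le L_1|x_i|+d,\\
\beta_i(0)=0,\qquad|\beta_i(\bar x_i)-\beta_i(\bar x_i')|\le L_2|\bar x_i-\bar x_i'|.
\end{gather*}
A number $L\ge\max\{1,L_1+L_2\}$ is known.
\end{assumption}

\begin{remark}
In \cite{wang}, $\alpha_i$ and $\beta_i$ are known Lipschitz functions, and $|\eta_i-\theta_i^{*T}\pi_i|\le\lambda_i^*\varOmega_i$ with Lipschitz $\pi_i,\varOmega_i$ and known bounds $\bar\theta,\bar\lambda$ on the parameters. Taken globally, these conditions imply Assumption~\ref{a1} once $\alpha_i(0)+\beta_i(0)$ is absorbed into $u_i$, with $d=\max_i(\bar\theta\|\pi_i(0)\|_2+\bar\lambda\varOmega_i(0))$. Estimates (44) and (54) of \cite{wang} use $\pi_i(0)=0$ and $\varOmega_i(0)=0$, which is the case $d=0$.
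\end{remark}

\subsection{Network anomaly}
The $h$-th anomaly occupies $A_h=[t_h,t_h+t_{d,h})$ and is followed by the resting time $t_{r,h}=t_{h+1}-t_h-t_{d,h}$. Controller $i$ receives
\begin{equation}\label{replay}
y_i(t)=\begin{cases}x_i(t-\tau_{i,h})+v_i(t),&t\in A_h,\\ x_i(t)+v_i(t),&t\notin\bigcup_hA_h,\end{cases}
\end{equation}
where $0\le\tau_{i,h}\le t_h$ and the receiver noise satisfies $|v(t)|\le\nu$. A zero lag means that the subsystem is not attacked. The model of \cite{wang} has $\nu=0$ and $\tau_{i,h}\in\{0,\tau_h\}$.

For $T,R\in(0,\infty)$ and $\bar\tau\in(0,\infty]$, let $\mathcal A(T,R,\bar\tau)$ be the set of anomaly sequences with
\[
t_{d,h}\le T,\qquad t_{r,h}\ge R,\qquad\tau_{i,h}\le\bar\tau\qquad(h\ge1).
\]
The first anomaly may start at any time $t_1\ge0$.

\subsection{Problem statement}
The controllers have a common clock, but receive no time stamps or anomaly flags. Given $\sigma>0$, we ask for which $T$ and $R$ they can ensure
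\begin{equation}\label{iss}
|x(t)|\le C\left(e^{-\sigma t}|x(0)|+d+\nu\right),\qquad t\ge0,
\end{equation}
for every initial state, every plant satisfying Assumption~\ref{a1}, and every admissible anomaly sequence and noise.

\section{Design of the decentralized controller}\label{s3}
Each controller applies a short pulse whose width identifies the current time. If it finds this pulse in the received data, it steers the measured state to zero. Otherwise it does not steer. The pulse is a deterministic watermark in the spirit of \cite{mo,pycra}, and the steering is a classical dead-beat construction.

Step 1 (steering): For $q\in\mathbb R^{n_i}$ and $\delta>0$, let $\varphi$ be the Hermite polynomial of degree at most $2n_i+1$ with
\begin{gather*}
\varphi^{(j-1)}(0)=q_j\quad(1\le j\le n_i),\qquad\varphi^{(n_i)}(0)=0,\\
\varphi^{(j)}(\delta/2)=0\quad(0\le j\le n_i).
\end{gather*}
Extend it by zero on $(\delta/2,\delta]$. Rescaling time by $\delta$ gives $c_0\ge1$, depending only on $n$, such that
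\begin{equation}\label{herm}
|\varphi^{(j)}(s)|\le c_0\delta^{-j}\max_k\delta^{k-1}|q_k|,\qquad0\le j\le n_i+1.
\end{equation}
Choose nonincreasing slot lengths $\delta_m\le\delta_*:=3^{-n}/(c_0L)$ with infinite sum. Put $s_0=0$ and $s_{m+1}=s_m+\delta_m$. The input is
\begin{equation}\label{ctrl}
u_i(t)=\varphi_{i,m}^{(n_i)}(t-s_m)+w_i(t),\qquad t\in[s_m,s_{m+1}),
\end{equation}
where $\varphi_{i,m}$ corresponds to $\delta_m$ and to a vector $q_{i,m}$ chosen in Step~3, with $q_{i,0}=0$. The first term is called the steering input. It is continuous on $[0,\infty)$.

Step 2 (probing): For $m\ge1$, choose $\varepsilon_m\in(0,1/3]$, set $\omega_m=\varepsilon_m^2\delta_m$, and choose $\ell_m\in(0,\omega_m/2]$. We require
\begin{equation}\label{sep}
|\omega_k-\omega_m|\ge2\ell_m\quad\text{if }1\le k<m,\ s_m-s_k\le\bar\tau+1.
\end{equation}
Let $b_m'=s_m-\ell_m$ and $b_m=b_m'-\omega_m$. Controller $i$ samples $y_i$ at the six instants $b_m$, $b_m\pm\ell_m$, $b_m'$, $b_m'\pm\ell_m$. They lie in
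\[
J_m=[b_m-\ell_m,s_m],
\]
whose length is at most $2\omega_m\le\delta_m/4$. With $p_{i,m}=y_i(b_m-\ell_m)$, define
\begin{equation}\label{pulse}
w_i(t)=6L|p_{i,m}|\quad\text{for }t\in[b_m,b_m'),
\end{equation}
and $w_i=0$ outside these intervals.

Step 3 (acceptance): Let
\[
\Delta(t)=\frac{y_{i,n_i}(t+\ell_m)-2y_{i,n_i}(t)+y_{i,n_i}(t-\ell_m)}{\ell_m}.
\]
Set $q_{i,m}=p_{i,m}$ if
\begin{equation}\label{test}
\left\{\begin{array}{l}
\Delta(b_m)\ge3L|p_{i,m}|,\qquad\Delta(b_m')\le-3L|p_{i,m}|,\\
|y_i(t)-p_{i,m}|\le\varepsilon_m|p_{i,m}|\ \text{ at all six instants},
\end{array}\right.
\end{equation}
and set $q_{i,m}=0$ otherwise.

The controller is causal, uses only $y_i$, and takes finitely many samples in bounded time. Solutions therefore exist on $[0,\infty)$ by linear growth. All estimates below hold for every solution.

For the analysis, define
\begin{gather*}
\rho_m=(c_0L\delta_m)^{1/n},\qquad\kappa_m=\rho_m/\delta_m=c_0L\rho_m^{1-n},\\
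\|x\|_m=\max_{i,j}\kappa_m^{\,n_i-j-n+1}|x_{i,j}|,\qquad V_m=\|x(s_m)\|_m.
\end{gather*}
Then $\rho_m\le1/3$, and $\kappa_m$ is nondecreasing with $L\le\kappa_m\le1/\delta_m$. Hence
\begin{equation}\label{norms}
\kappa_m^{1-n}|x|\le\|x\|_m\le|x|,\qquad\|x\|_{m+1}\le\|x\|_m.
\end{equation}

\begin{lemma}\label{l1}
Under Assumption~\ref{a1}, apply (\ref{ctrl}) with any $q_m$, and let $W_m=\max_i\int_{s_m}^{s_{m+1}}|w_i|\,dt$. Then
\begin{equation}\label{step}
V_{m+1}\le e^{2\rho_m}\big(\|x(s_m)-q_m\|_m+\rho_m\|q_m\|_m+W_m+d\big),
\end{equation}
and, for $t\in[s_m,s_{m+1}]$,
\begin{equation}\label{inter}
|x(t)|\le c\,\delta_m^{2-2n}\big(V_m+\|q_m\|_m+W_m+d\big).
\end{equation}
\end{lemma}
\pf Drop the index $m$ on $\delta,\rho,\kappa,q,W$ and the norm. Let $\Phi_{i,j}(t)=\varphi_{i,m}^{(j-1)}(t-s_m)$. The $k$-th entry of $q_i$, multiplied by $\delta^{k-1}$, has modulus at most $\rho^{k-1}\kappa^{n-n_i}\|q\|$. Thus (\ref{herm}) gives $\|\Phi(t)\|\le c_0\rho^{1-n}\|q\|$.

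The error $z=x-\Phi$ obeys $\dot z_{i,j}=z_{i,j+1}$ for $j<n_i$, and $|\dot z_{i,n_i}|\le L|x|+d+|w_i|$. By (\ref{norms}),
\[
\|z(t)\|\le\|z(s_m)\|+W+d+\int_{s_m}^t\big((\kappa+L)\|z\|+L\|\Phi\|\big)ds.
\]
We have $L\delta c_0\rho^{1-n}=\rho$ and $(\kappa+L)\delta\le2\rho$. Gronwall's inequality therefore bounds $\|z(t)\|$ on the whole slot by the right side of (\ref{step}). Since $\Phi(s_{m+1})=0$, (\ref{step}) follows. Finally, $|x|\le\delta^{1-n}(\|z\|+\|\Phi\|)$ and $\rho\ge\delta$ give (\ref{inter}).\epf

Call $m\ge1$ \emph{clean} if $J_m$ meets no anomaly. Put $E_0=0$ and, for $m\ge1$,
\begin{align*}
S_m&=\sup\{|x(t)|:t\ge0,\ s_m-2\bar\tau-2\le t\le s_m\},\\
E_m&=\varepsilon_mS_m+d+\nu/\ell_m.
\end{align*}
The test (\ref{test}) can err, for instance when a neighbor is much larger than $x_i$. The next lemma shows that its errors are small.

\begin{lemma}\label{l2}
Let Assumption~\ref{a1} hold and the anomalies belong to $\mathcal A(T,R,\bar\tau)$. If $m\ge1$ and $\delta_m\le R$, then for every $i$,
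\begin{equation}\label{sound}
\min\{|q_{i,m}|,\ |q_{i,m}-x_i(s_m)|\}\le c\,\delta_m^{-n-1}E_m.
\end{equation}
If $m$ is also clean, then
\begin{equation}\label{compl}
|q_{i,m}-x_i(s_m)|\le c\,\delta_m^{-n-1}E_m.
\end{equation}
\end{lemma}
\pf Drop the index $m$ on $\varepsilon,\omega,\ell,b,b',S,E$. Write $p=p_{i,m}$ and $X=S+d+\nu$, so that $\omega X\le\varepsilon X\le E$. Let $K$ denote any constant of the form $c\,\delta_m^{-n-1}$.

Consider $I=[s_m-\bar\tau-1,s_m]\cap[0,\infty)$. The input at a time $t\in I$ is determined by samples taken in $[t-1,t]$, whose norms are at most $S+\nu$. By (\ref{herm}), (\ref{pulse}) and Assumption~\ref{a1}, the state, the signal $\beta_i(\bar x_i(t))$ and the steering input are all Lipschitz on $I$ with constant $KX$.

Suppose that the six samples have one common lag $\tau\ge0$. Then $J_m-\tau\subset I$, and on that interval $|x_i|\le|p|+\nu+K\omega X$. Hence $|\alpha_i+\eta_i|\le L|p|+KE$ there. Define
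\[
(Df)(t)=\frac1\ell\int_0^\ell\big(f(t+s)-f(t+s-\ell)\big)ds.
\]
For $t\in\{b,b'\}$, $\Delta(t)$ differs from $(D\dot x_{i,n_i})(t-\tau)$ by at most $4\nu/\ell$. The steering input and $\beta_i$ contribute at most $K\ell X$ to the latter. Therefore
\begin{equation}\label{edge}
|\Delta(t)-(Dw_i)(t-\tau)|\le2L|p|+K_1E,\qquad t\in\{b,b'\},
\end{equation}
where $K_1$ is a fixed constant of the form $K$.

\textbf{Case 1:} The test fails. Then $q_{i,m}=0$, so (\ref{sound}) holds. Suppose that $m$ is clean. Then $\tau=0$ and $(Dw_i)(b)=-(Dw_i)(b')=6L|p|$. If the first line of (\ref{test}) fails, (\ref{edge}) gives $L|p|<K_1E$. If the second line fails, then $\varepsilon|p|<2\nu+K\omega X$, and $\ell\le\omega\le\varepsilon^2$ gives $|p|\le KE$. In both situations $|x_i(s_m)|\le|p|+\nu+K\omega X\le KE$, which is (\ref{compl}).

\textbf{Case 2:} The test succeeds, and one of the six instants lies outside the anomalies. The second line of (\ref{test}) at that instant gives
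\[
|p-x_i(s_m)|\le\varepsilon(S+\nu)+\nu+K\omega X\le KE.
\]
This proves both claims.

\textbf{Case 3:} The test succeeds, and all six instants lie in anomalies. Only (\ref{sound}) is needed. As $J_m$ is shorter than $R$, the instants lie in a single anomaly and have a common lag $\tau$. If $L|p|\le K_1E$, we are done. Otherwise (\ref{test}) and (\ref{edge}) imply
\[
(Dw_i)(b-\tau)>0>(Dw_i)(b'-\tau).
\]
The step function $w_i$ rises only at the points $b_k$ and falls only at the points $b_k'$. Hence there are $k,k'\le m$ with
\[
|b_k-(b-\tau)|<\ell,\qquad|b'_{k'}-(b'-\tau)|<\ell.
\]
Both points lie in $J_m-\tau$, which has length at most $\delta_m/4$. Distinct pulses with indices at most $m$ are at least $3\delta_m/4$ apart, so $k=k'$. It follows that $|\omega_k-\omega|<2\ell$ and $s_m-s_k\le\bar\tau+1$. Condition (\ref{sep}) forces $k=m$, and then $\tau<\ell$. Thus $p$ is a measurement of the state at a time within $3\omega$ of $s_m$, and $|p-x_i(s_m)|\le\nu+K\omega X\le KE$.\epf

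\section{Resilience quantification}\label{s4}
\subsection{The duration of the anomalies}
Up to the errors $E_m$, a clean slot contracts the state by a fixed factor, while any other slot expands it by a factor close to one. The following lemma combines these effects. Set
\[
H=T+2R,\qquad\mu=R/(6H).
\]

\begin{lemma}\label{l3}
Let Assumption~\ref{a1} hold and the anomalies belong to $\mathcal A(T,R,\bar\tau)$. Suppose that $\delta_{k_0}\le R/4$, that $\rho_{k_0}\le\mu/6$, and that $\delta_j\ge\delta_k/2$ whenever $k_0\le k\le j$ and $s_j<s_k+H$. Then, for $m\ge k_0$ and $t\in[s_m,s_{m+1}]$,
\begin{align}\label{master}
|x(t)|\le P_m\Big(&e^{-\mu(m-k_0)/2}|x(s_{k_0})|\nonumber\\
&+\sum_{k=k_0}^{m+1}e^{-\mu(m+1-k)/2}E_k\Big),
\end{align}
where $P_m=c\,\delta_m^{-3n}e^{R/(2\delta_m)}$.
\end{lemma}
\pf By (\ref{sound}), both $\|q_m\|_m$ and $\|x(s_m)-q_m\|_m$ are at most $V_m+c\,\delta_m^{-n-1}E_m$. This also holds for $m=0$, since $q_0=0$. Moreover, $W_m+d\le cE_{m+1}$. Insert these bounds in (\ref{step}), using (\ref{compl}) when $m$ is clean. Since $1+\rho_m\le e^{\rho_m}$ and $\rho_m\le e^{-1}$, we obtain
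\begin{equation}\label{rec}
V_{m+1}\le g_mV_m+c\,\delta_m^{-n-1}(E_m+E_{m+1}),
\end{equation}
where $g_m=e^{\mu/2-1}$ for clean $m$ and $g_m=e^{\mu/2}$ otherwise.

For $k\ge k_0$, the block starting at $k$ consists of the indices $j$ with $s_j\in[s_k,s_k+H)$. It has at most $2H/\delta_k+1\le3H/\delta_k$ elements. The interval $[s_k,s_k+H)$ contains an anomaly-free interval $[a,a+R)$. Indeed, either $a=s_k$ works, or some anomaly meets $[s_k,s_k+R)$ and we let $a$ be its end. Every $j$ with $s_j\in[a+\delta_k/4,a+R)$ is clean, and there are at least $R/\delta_k-5/4\ge R/(2\delta_k)$ such indices. So at least a fraction $\mu$ of each block is clean, and the product of the $g_j$ over a block of size $B$ is at most $e^{-\mu B/2}$.

Split $\{k,\dots,m-1\}$ into consecutive blocks and a remainder of at most $3H/\delta_m$ indices. This gives
\[
\prod_{j=k}^{m-1}g_j\le e^{R/(2\delta_m)}e^{-\mu(m-k)/2}.
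\]
Iterating (\ref{rec}) and applying (\ref{inter}) proves (\ref{master}).\epf

The main result needs no bound of the form (\ref{old}), and its controller uses no information about the anomalies.

\begin{theorem}\label{t1}
Let Assumption~\ref{a1} hold with $d=0$, and let $\nu=0$. Apply the controller (\ref{ctrl})--(\ref{test}) with
\[
\delta_m=\frac{\delta_*}{\sqrt{m+1}},\qquad\varepsilon_m=\frac{e^{-m}}3,\qquad\ell_m=\frac{\omega_m}2.
\]
For all $T,R\in(0,\infty)$ there are $C,\varpi>0$, depending only on $n,L,T,R$, such that
\[
|x(t)|\le Ce^{-\varpi t^2}|x(0)|,\qquad|u(t)|\le C|x(0)|
\]
for all $t\ge0$, all initial states and all anomalies in $\mathcal A(T,R,\infty)$.
\end{theorem}
\pf We check the design conditions, then prove boundedness and decay.

\textbf{Part 1:} Design conditions

For $k<m$ we have $\omega_k\ge e^2\omega_m$, so (\ref{sep}) holds with $\bar\tau=\infty$. Both $\delta_m$ and $\rho_m$ tend to zero. Also, $\delta_j\ge\delta_k/2$ for $j\le4k+3$, and $s_{4k+3}-s_k\ge(3k+3)\delta_k/2\to\infty$. Hence Lemma~\ref{l3} applies with some $k_0\ge1$ depending only on $n,L,T,R$.

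\textbf{Part 2:} Boundedness

Here $S_m=\sup_{[0,s_m]}|x|$ and $E_m=\varepsilon_mS_m$. Since $\sum_ke^{\mu k/2}\varepsilon_k<\infty$ and $\ln P_m=O(\sqrt m)$, (\ref{master}) gives a constant $C_1$ with
\begin{equation}\label{decay}
\sup_{[s_m,s_{m+1}]}|x|\le C_1e^{-\mu m/4}S_{m+1},\qquad m\ge k_0.
\end{equation}
Choose $k_1\ge k_0$ with $C_1e^{-\mu k_1/4}\le1/2$. For $m\ge k_1$ we get $S_{m+1}\le\max\{S_m,S_{m+1}/2\}$, and so $S_{m+1}=S_m$. On $[0,s_{k_1}]$ we have $|u(t)|\le C\sup_{[0,t]}|x|$, because every sample is a past state. Gronwall's inequality gives $S_{k_1}\le C|x(0)|$. Thus $S_m\le C|x(0)|$ for all $m$.

\textbf{Part 3:} Decay and input bound

The state estimate follows from (\ref{decay}) and $s_{m+1}\le2\delta_*\sqrt{m+1}$, with $\varpi=\mu/(16\delta_*^2)$. The pulses are bounded by $6L\sup|x|$. For $m\ge k_0$, (\ref{herm}) and (\ref{sound}) bound the steering input by
\[
c_0\delta_m^{-n}\big(|x(s_m)|+c\,\delta_m^{-n-1}\varepsilon_mS_m\big).
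\]
This is at most $C|x(0)|$, because $1/\delta_m$ grows only polynomially in $m$. The earlier slots were covered in Part~2.\epf

When $T$ and $R$ are known, the gains can be kept fixed and disturbances are allowed.

\begin{theorem}\label{t2}
Let Assumption~\ref{a1} hold, and fix $T,R,\sigma\in(0,\infty)$ and $\bar\tau\in(0,\infty]$. If $\bar\tau=\infty$, assume $\nu=0$. There is a controller (\ref{ctrl})--(\ref{test}), independent of $d$, $\nu$ and $x(0)$, with constant slot length
\[
\delta=\min\left\{\frac R4,\ \frac\mu{4\sigma},\ \frac{(\mu/6)^n}{c_0L}\right\},
\]
such that (\ref{iss}) holds for all anomalies in $\mathcal A(T,R,\bar\tau)$. If $\bar\tau<\infty$, its parameters are periodic in $m$, and $|u(t)|$ also satisfies the bound (\ref{iss}). If $\bar\tau=\infty$, its pulse widths tend to zero and $|u(t)|\le C(|x(0)|+d)$.
\end{theorem}
\pf Lemma~\ref{l3} applies with $k_0=0$, and $P_m=P$ does not depend on $m$ or on the sequences $\varepsilon_m,\ell_m$. Put
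\[
C_2=P/(1-e^{-\mu/4}),\qquad\varepsilon_*=\min\{1/3,\ 1/(2C_2)\}.
\]

\textbf{Part 1:} Choice of the pulses

If $\bar\tau=\infty$, take $\varepsilon_m=\varepsilon_*e^{-\sigma s_m}$ and $\ell_m=\sigma\delta\omega_m$. Then $\omega_k-\omega_m\ge(e^{2\sigma\delta}-1)\omega_m\ge2\ell_m$ for $k<m$.

If $\bar\tau<\infty$, let $N=\lceil(\bar\tau+1)/\delta\rceil+1$ and $\omega_*=\delta\varepsilon_*^2e^{-4\sigma(\bar\tau+1)}$. Take
\[
\omega_m=\frac{\omega_*}2\Big(1+\frac{m\bmod N}N\Big),\qquad\ell_m=\frac{\omega_*}{4N},
\]
and $\varepsilon_m=\sqrt{\omega_m/\delta}$. Indices compared in (\ref{sep}) have different residues modulo $N$.

In both cases $\ell_m\le\omega_m/2$, (\ref{sep}) holds, and
\begin{equation}\label{small}
\varepsilon_me^{\sigma\min\{s_m,\,2\bar\tau+2\}}\le\varepsilon_*.
\end{equation}

\textbf{Part 2:} Small-gain estimate

Take any $\bar d>\sup_m(d+\nu/\ell_m)$, and let $\psi(t)=e^{-\sigma t}|x(0)|+\bar d$. For an integer $r\ge1$, let $\Gamma=\sup_{[0,s_r]}|x|/\psi$, which is finite. By (\ref{small}), $E_k\le(1+\varepsilon_*\Gamma)\psi(s_k)$ for $k\le r$. Since $\sigma\delta\le\mu/4$, for $t\le s_{m+1}$ and $k\le m+1$ we have
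\[
\psi(s_k)\le e^{\mu(m+1-k)/4}\psi(t),\qquad e^{-\mu m/2}|x(0)|\le2\psi(t).
\]
Now (\ref{master}), applied for $m<r$, yields $\Gamma\le2P+C_2(1+\varepsilon_*\Gamma)$. Hence $\Gamma\le6C_2$. Let $r\to\infty$ and let $\bar d$ decrease to its lower limit. This proves (\ref{iss}).

Finally, $|u(t)|\le C(S_m+S_{m+1}+\nu)$ on slot $m$, with $S_0=|x(0)|$. This gives both input bounds.\epf

\begin{remark}
For given $n$ and $L$, the constants do not depend on the number of subsystems or on the topology. They are not optimized, and the overshoot and noise gain provided by the proofs are large when $T/R$ is large.
\end{remark}

\subsection{The resting time under noise and unbounded lags}
Theorem~\ref{t2} excludes the combination $\nu>0$, $\bar\tau=\infty$. In that regime the resting time must exceed the duration, and nothing more is needed.

For sufficiency we use (\ref{ctrl}) with $w=0$ and a constant slot length $\delta\le\delta_*$. We drop the index on $\rho$ and on the norm. Let $N_d=\lceil T/\delta\rceil+1$ and
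\[
Y_m=\|y(s_m)\|,\qquad Z_k=\max_{k\le j<k+N_d}Y_j.
\]
The number $Y_m$ is a maximum of locally available numbers, and we assume that it is shared correctly among the controllers. Set $q_m=0$ for $m<2N_d$. For $m\ge2N_d$, set
\begin{equation}\label{gate}
\begin{aligned}
G_m&=\min_{m-2N_d\le k\le m-N_d}10^{m-k}Z_k,\\
q_m&=\begin{cases}y(s_m),&Y_m\le G_m,\\0,&Y_m>G_m.\end{cases}
\end{aligned}
\end{equation}
The threshold $G_m$ plays a role similar to the zoom variable of quantized control \cite{bl}.

For necessity, a controller is any deterministic causal map from $y$ to $u$ for which closed-loop solutions can always be continued to $[0,\infty)$. It may be centralized and may know $x(0)$, $d$, $\nu$, $T$ and $R$.

\begin{theorem}\label{t3}
(a) Let Assumption~\ref{a1} hold, $T<R$ and $\sigma>0$. For a sufficiently small $\delta$, depending only on $n,L,T,R,\sigma$, the controller (\ref{ctrl}), (\ref{gate}) gives
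\[
|x(t)|+|u(t)|\le C\left(e^{-\sigma t}|x(0)|+d+\nu\right)
\]
for all anomalies in $\mathcal A(T,R,\infty)$. This remains true if $y$ takes arbitrary values during the anomalies.

(b) Let $T\ge R$, $d>0$, $\nu>0$ and $\alpha_i=\beta_i=0$. For every controller and every $x(0)$, the supremum of $|x(t)|+|u(t)|$ over time, anomalies in $\mathcal A(T,R,\infty)$, disturbances $|\eta_i(t)|\le d$ and noises $|v|\le\nu$ is infinite.
\end{theorem}
\pf Parts 1--3 prove (a), and Part~4 proves (b).

Let $N_r=\lfloor R/\delta\rfloor$. As $\delta\to0$, we have $\rho\to0$, $\delta N_d\to T$ and $\delta(N_r-N_d)\to R-T>0$. We can therefore fix $\delta$ so that $N_r>N_d$ and
\begin{equation}\label{choice}
\begin{gathered}
2\rho\le\tfrac12e^{-\sigma\delta},\\
10^{2N_d}(2\rho)^{N_r-N_d}\le\tfrac12e^{-\sigma\delta(N_r+N_d)}.
\end{gathered}
\end{equation}
Call $m$ \emph{fresh} if $s_m$ lies in no anomaly. An anomaly contains at most $N_d-1$ sampling instants, and a resting interval contains at least $N_r$. So any $N_d$ consecutive indices include a fresh one. Put $\bar d=d+\nu$. Since $e^{2\rho}\le2$, Lemma~\ref{l1} gives
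\begin{align}\label{step2}
V_{m+1}&\le2\big(\|x(s_m)-q_m\|+\rho\|q_m\|+d\big)\nonumber\\
&\le2V_m+3\|q_m\|+2d.
\end{align}

\textbf{Part 1:} The threshold bounds the state

We claim that, for $k\ge0$ and $k+N_d\le m\le k+2N_d$,
\begin{equation}\label{valid}
V_m\le\tfrac12\,10^{m-k}Z_k+C\bar d.
\end{equation}
For $k\le j<m$ we have $\|q_j\|\le10^{j-k}Z_k$. This follows from the definition of $Z_k$ if $j<k+N_d$, and from (\ref{gate}) otherwise. Some $j_0\in[k,k+N_d)$ is fresh, so $V_{j_0}\le Z_k+\nu$. By (\ref{step2}), a bound $V_j\le10^{j-k}Z_k+\xi$ implies $V_{j+1}\le\frac1210^{j+1-k}Z_k+2\xi+2d$. At most $2N_d$ such steps, starting at $j_0$, prove (\ref{valid}). In particular, $V_m\le G_m/2+C\bar d$ for $m\ge2N_d$.

\textbf{Part 2:} Fresh and anomalous samples

Let $m\ge2N_d$ be fresh. If $Y_m\le G_m$, then $\|x(s_m)-q_m\|\le\nu$. If $Y_m>G_m$, then $V_m\le(V_m+\nu)/2+C\bar d$, so $V_m\le C\bar d$, and $q_m=0$. In both cases (\ref{step2}) gives
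\begin{equation}\label{fresh}
V_{m+1}\le2\rho V_m+C\bar d,\qquad\|q_m\|\le V_m+\nu.
\end{equation}

Now let $m\ge2N_d$ not be fresh, and let $a$ be the first index whose sampling instant lies in the same anomaly. Then $m-a\le N_d-2$, and all nonnegative indices in $[a-N_r,a)$ are fresh. Applying (\ref{valid}) to $V_{m+1}$ and (\ref{gate}) to $q_m$, both with $k=a-N_d$, gives
\begin{equation}\label{bad}
\max\{V_{m+1},\|q_m\|\}\le10^{2N_d}\max_{a-N_d\le j<a}V_j+C\bar d.
\end{equation}
If $m\ge m_0:=N_r+3N_d$, then $a-N_r\ge2N_d$. Iterating (\ref{fresh}) from the index $a-N_r$ turns (\ref{bad}) into
\begin{equation}\label{bad2}
V_{m+1}\le10^{2N_d}(2\rho)^{N_r-N_d}V_{a-N_r}+C\bar d.
\end{equation}

\textbf{Part 3:} Stability

By (\ref{step2}) for $m<2N_d$, and by (\ref{fresh}) and (\ref{bad}) afterwards, $V_m\le C(V_0+\bar d)$ for $m\le m_0$. For each $m\ge m_0$, (\ref{choice}), (\ref{fresh}) and (\ref{bad2}) provide an index $j\le m$ with
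\[
V_{m+1}\le\tfrac12e^{-\sigma(s_{m+1}-s_j)}V_j+C\bar d.
\]
Induction gives $V_m\le C(e^{-\sigma s_m}V_0+\bar d)$ for all $m$. By (\ref{fresh}) and (\ref{bad}), $\|q_m\|$ obeys a bound of the same form. Statement (a) now follows from (\ref{herm}) and (\ref{inter}).

\textbf{Part 4:} Necessity

The attacker first builds a recording that the controller can no longer enlarge. Two trajectories are then made indistinguishable, as in the argument for half of the sensors in \cite{fawzi}.

Suppose that the supremum in (b) is $B<\infty$. Divide time into windows $[kR,(k+1)R)$. A \emph{run} is a closed-loop solution on finitely many initial windows, with admissible disturbance and noise, in which the anomalies are whole windows and no two are adjacent. Since $T\ge R$, these anomalies are admissible. Every run can be continued without further anomalies. So on each of its windows the state is bounded by $B$ and has Lipschitz constant at most $B+d$.

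By the Arzel\`a--Ascoli theorem, the functions on $[0,R)$ with these two properties can be partitioned into finitely many classes of diameter at most $\nu$ in the supremum norm. The \emph{library} of a run is the set of classes visited by its true state on its windows. Choose a run whose library has maximal cardinality, and append one normal window. No continuation of this run can visit a new class.

We now build two continuations $x^+$ and $x^-$, with $\eta_i=d$ and $\eta_i=-d$ respectively. The first is normal on even windows and anomalous on odd ones. The second has the opposite pattern. Assume inductively that both have received the same data before time $kR$. Suppose that window $k$ is normal for $x^+$; the other case is symmetric. Continue $x^+$ over this window with zero noise. By maximality, there is a window $j$ of the common initial run such that
\[
|x^+(kR+s)-x(jR+s)|\le\nu,\qquad0\le s<R.
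\]
In the second continuation, use the lag $(k-j)R$ on every subsystem, and take the difference above as the noise. The received data then agree on window $k$, and hence so do the inputs. This completes the induction.

The two continuations have the same input forever. Thus $x^+_{i,n_i}-x^-_{i,n_i}$ grows at the constant rate $2d$, which contradicts $|x^\pm|\le B$.\epf

\begin{remark}
Theorem~2 of \cite{wang} asks for a resting time exponential in the duration. By Theorem~\ref{t2}, any $R>0$ suffices in its noise-free setting. By Theorem~\ref{t3}(a), any $R>T$ suffices with noise and a fixed sampling period. Theorem~\ref{t3}(b) shows that, for $T\ge R$, the case excluded from Theorem~\ref{t2} cannot be added by any deterministic design.
\end{remark}

\section{Examples}\label{s5}
The following examples are solved analytically. They have $M=1$, $\alpha_1=\beta_1=0$ and $\nu=0$, and we drop the subsystem index.

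\subsection{Condition (\ref{old}) does not ensure convergence}
Take $n=2$, $\eta=0$ and $\pi=\varOmega=0$, with any positive Lipschitz constants in (\ref{old}). The controller of \cite{wang} becomes
\[
u=-(\gamma^2+1)y_1-2\gamma y_2.
\]
Let $x(0)=(1,0)$. Since $u(0)\ne0$, there is $t_d>0$ satisfying (\ref{old}) for which the anomaly-free solution has $x_2(t_d)\ne0$. Launch infinitely many anomalies of duration $t_d$, with $t_1\ge t_d$ and $\tau_h=t_h$. Each reproduces the input of $[0,t_d)$, and so changes $x_2$ by the same nonzero amount $x_2(t_d)$. The state does not converge, however long the resting times are.

Thus Theorem~1 of \cite{wang} needs further hypotheses. In its proof, the passage from (84) to (85) takes the replay error to be zero at the start of an anomaly, which fails here. Our proofs do not use that theorem.

\subsection{A condition on the resting time is needed}
Fix $T>0$, any deterministic causal controller, and $x(0)\ne0$. Let $\eta=0$ until a time $t_1\in(0,T]$ with $x(t_1)\ne0$. From then on, replay $[0,t_1)$ repeatedly with zero resting times. The input no longer depends on the evolution of the plant.

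Let $x$ and $x'$ be the solutions with $\eta=0$ and $\eta=L|x'|$ after $t_1$. Both plants satisfy Assumption~\ref{a1} with $d=0$. The difference
\[
x_n'(t)-x_n(t)=L\int_{t_1}^t|x'(s)|\,ds
\]
is positive and nondecreasing for $t>t_1$. Hence the two solutions cannot both tend to zero.

\subsection{Exact convergence requires $d=0$}
Let $d>0$, and consider recurring anomalies of duration $T$ with lags at least $T$. The input of a deterministic controller during an anomaly does not depend on the disturbance during that anomaly. One of the choices $\eta=\pm d$ therefore changes $x_n$ by at least $dT$ in modulus. So the term $d$ in (\ref{iss}) cannot be removed.

\section{Conclusions}\label{s6}
For the class (\ref{plant}) under Assumption~\ref{a1}, replay anomalies of any bounded duration can be tolerated by decentralized control, provided that the resting times are bounded away from zero and that either the measurements are exact or the lags have a known bound. With noise, disturbances and unbounded lags, deterministic controllers that may share information can keep state and input uniformly bounded exactly when $T<R$.

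We leave open whether this threshold can be attained without the shared scalar, and what holds when the subsystems have no common resting intervals.

\end{document}
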